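\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\g}{\mathfrak g}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Kolmogorov--Arnold Arity: Exact Smooth Formulas for $n\ge3$\\ Gravitating Bodies Need Functions of $6n-10$ Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov--Arnold networks (KANs) are motivated by the expectation that functions arising in science are finite compositions of smooth functions of few variables. We determine exactly how many variables are needed for the Newtonian $n$-body problem. Take $n\ge3$ bodies in $\R^3$ with arbitrary positive masses, and regard one coordinate of a position or velocity at time $t$ as a function of $t$ and the initial state. We prove that on no open set is it a finite composition of addition and $C^\infty$ functions of fewer than $6n-10$ variables. This holds for every width and depth, even if algebraic functions of any number of variables are supplied for free. Near generic points, $6n-10$ variables suffice. Thus Newton's force law is a KAN, but every exact smooth formula for three-body motion contains a function of at least eight variables. The same method shows that Bessel functions of variable order and Legendre functions of variable degree have no smooth KAN representation. These results concern exact representations of finite size. They do not preclude approximation by networks that grow with the accuracy.
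\end{abstract}

\section{Introduction}

Compositional structure is a leading explanation of why deep networks work in high dimensions. When a function is assembled from finitely many smooth pieces with few inputs each, rates of approximation and estimation are governed by the number of inputs of a piece~\cite{poggio,sh,michaud}. Physics is often cited as a source of such functions, because its laws are short formulas~\cite{lin}. The KANs of Liu et al.~\cite{kan} take this idea to its limit: every piece is univariate, and the only other operation is addition. Their approximation theorem assumes that the target has an exact representation of this kind with smooth pieces. They expect smooth compositional structure to be typical in science, and they ask whether such representations exist for general tasks. But a scientist usually wants the \emph{solution} of a law. Does a short law have a solution made of small pieces?

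We answer this question for Newtonian gravity. Call the \emph{arity} of a function the least $k$ such that, on some open set, it is a finite composition of addition and $C^\infty$ functions of at most $k$ variables. The accelerations in the $n$-body problem have arity one. For $n\ge3$ and all positive masses, we prove that
\begin{equation}
\text{each coordinate of the solution of the spatial $n$-body problem has arity } 6n-10 .
\end{equation}
The classical symmetries reduce the $6n+1$ inputs to pieces with $6n-10$ inputs. No further reduction is possible, however short the time interval, however small the set of initial states, and whatever special functions of fewer variables one invents.

That some analytic functions cannot be built from smooth functions of fewer variables goes back to Hilbert and Ostrowski~\cite{hilbert,ostrowski}, who counted algebraically independent derivatives. That the three-body problem has no additional first integrals of various kinds goes back to Bruns and Poincar\'e~\cite{bruns,poincare}. Neither fact settles our question. The flow satisfies many algebraic differential equations, and near a regular point it has a full set of analytic first integrals.

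Two things are needed. First, we show that the number of algebraically independent derivatives of order at most $r$ of the solution grows like $r^{6n-11}$. To do so we continue nearly free motions around infinity in complex time, and find that the resulting monodromy is very large. This excludes arity below $6n-11$. Second, we recover the last variable by tracking the directions in which the derivatives are independent. A network of arity $6n-11$ would need a node whose inputs are a complete set of symmetry-invariant first integrals. Computing those inputs would need an earlier node of the same kind, so there can be no first one.

In Section~\ref{sec:arity} we define arity, state the main theorem, and prove a general restriction on networks. In Section~\ref{sec:special} we apply it to Bessel and Legendre functions. In Section~\ref{sec:nbody} we prove the main theorem. Section~\ref{sec:related} covers related works, and Section~\ref{sec:discussion} discusses the scope of the results.

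\section{Kolmogorov--Arnold arity}\label{sec:arity}

\subsection{Networks}

A \emph{$k$-ary network} with input $w\in\R^N$ is a finite sequence of nodes
\begin{equation}
z_j=\varphi_j(u_j),\qquad j=1,\dots,m .
\end{equation}
Here $u_j$ is a list of at most $k$ linear combinations of the coordinates of $w$ and of $z_1,\dots,z_{j-1}$, and $\varphi_j$ is $C^\infty$ near the values of $u_j$. The output is $z_m$. A map is called a network if each of its components is.

Unary networks ($k=1$) compute the same functions as KANs of arbitrary finite shape with smooth activations. They can multiply, by $4xy=(x+y)^2-(x-y)^2$, and they can divide and take roots away from zero.

Our lower bounds allow extra nodes. An analytic function has \emph{finite type} if it and all its partial derivatives generate a field of finite transcendence degree over $\C$. Algebraic functions and holonomic functions have finite type. A network \emph{with free nodes} may also use functions of finite type with any number of inputs.

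\subsection{The main theorem}

Let $m_1,\dots,m_n>0$. For a pair $b=\{i,j\}$ write $q_b=q_{ij}=q_i-q_j$, $v_b=v_{ij}=v_i-v_j$ and $r_b=|q_b|$, with a fixed order of $i,j$. The equations of motion in $\R^3$ are
\begin{equation}\label{eq:newton}
\dot q_i=v_i,\qquad m_i\dot v_i=G\,\frac{\partial U}{\partial q_i},\qquad U=\sum_b\frac{\mu_b}{r_b}.
\end{equation}
For gravity $\mu_{ij}=m_im_j$. We allow any nonzero real numbers $\mu_b$, so charged particles are included.

\begin{theorem}[Arity of the $n$-body problem]\label{thm:main}
Let $n\ge3$ and $G=1$. Let $f(t,q,v)$ be any one of the $6n$ coordinates at time $t$ of the solution of \eqref{eq:newton} with initial state $(q,v)$.
\begin{enumerate}[(a)]
\item On no nonempty open set does $f$ agree with a $(6n-11)$-ary network, even one with free nodes.
\item For all $(q,v)$ in a dense open set, and all $t$ for which the solution exists, $f$ agrees near $(t,q,v)$ with a $(6n-10)$-ary network with analytic nodes.
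\end{enumerate}
\end{theorem}

The proof occupies Section~\ref{sec:nbody}. We first develop the tool it uses.

\subsection{The characteristic variety of a network}

Fix a point $w_1$, and let $\K$ be the fraction field of $\C[[w-w_1]]$. Taking Taylor series at $w_1$ turns a network into a \emph{formal network}, whose nodes are power series. All our lower bounds are proved for formal networks with complex coefficients.

Let $K_0\subset\K$ be a subfield that contains $\C(w)$ and is closed under the partial derivatives $\partial_i$. For a finite tuple $g$ in $\K$ put
\[
\omega_g(r)=\trdeg_{K_0}K_0\big(\partial^\alpha g:|\alpha|\le r\big).
\]
Let $\delta:\K\to\Omega$ be the universal derivation into the K\"ahler differentials of $\K$ over $K_0$. The rule $\partial_i(a\,\delta b)=(\partial_ia)\,\delta b+a\,\delta(\partial_ib)$ makes $\Omega$ a module over the ring of differential operators $\cD=\K[\partial_1,\dots,\partial_N]$~\cite{johnson}. In characteristic zero, elements are algebraically independent over $K_0$ exactly when their differentials are linearly independent. Hence $\omega_g(r)=\dim_\K\cD_{\le r}\,\delta g$.

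We use the following standard facts~\cite[Appendix D]{htt}. Filter a finitely generated $\cD$-module $M$ by applying $\cD_{\le r}$ to a finite set of generators. The associated graded module is a module over $\K[\xi_1,\dots,\xi_N]$. Its support $\Ch(M)\subset\overline\K^N$, a closed cone of covectors, does not depend on the generators. For a submodule $M'$ we have $\Ch(M)=\Ch(M')\cup\Ch(M/M')$. Finally, the dimension of the $r$th filtered piece is eventually a polynomial in $r$ of degree $\dim\Ch(M)$.

Write $\Ch(g)=\Ch(\cD\,\delta g)$. Two consequences will be used.
\begin{enumerate}[(C1)]
\item $\dim\Ch(g)$ is the degree of growth of $\omega_g(r)$.
\item Let $V$ be a vector field with coefficients in $K_0$. If each $Vg_i$ is algebraic over $K_0(g)$, then every covector in $\Ch(g)$ annihilates $V$.
\end{enumerate}
For (C2), note that $V\delta g_i=\delta(Vg_i)$ lies in the $\K$-span of $\delta g$. So the symbol of $V$ kills the generators of the graded module.

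Below, $du=\sum_i\partial_iu\,dw_i$ denotes the ordinary differential, and spans are taken over $\overline\K$.

\begin{theorem}[Characteristics come from nodes]\label{thm:char}
In a formal network, let $g$ be a tuple of linear combinations of $w,z_1,\dots,z_j$. Then
\[
\Ch(g)\subset\{0\}\cup\bigcup_{i\le j}\spn(du_i).
\]
Free nodes, and nodes with $z_i\in K_0$, may be omitted from the union.
\end{theorem}

\begin{proof}
Let $K_i$ be generated over $K_0$ by $z_1,\dots,z_i$ and all their derivatives. Let $\Omega_i=\cD\,\delta z_1+\dots+\cD\,\delta z_i$, which is the $\K$-span of $\delta K_i$. Since $\delta g$ lies in $\Omega_j$, it suffices to bound $\Ch(\Omega_i/\Omega_{i-1})$ for $i\le j$. This quotient is generated by $\delta z_i$.

The vector fields that kill $u_i$ are the solutions of a linear system over $K_{i-1}$, so they have a basis with coefficients in $K_{i-1}$. If $V=\sum_lV_l\partial_l$ is in this basis, then $Vz_i=0$ by the chain rule. Therefore
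\[
V\delta z_i=-\sum_l(\partial_lz_i)\,\delta V_l\in\Omega_{i-1}.
\]
So every covector in $\Ch(\Omega_i/\Omega_{i-1})$ annihilates all such $V$, which means that it lies in $\spn(du_i)$.

For a free node, $K_i$ is contained in the field generated over $K_{i-1}$ by the series $(\partial^\alpha\varphi_i)(u_i)$. Substitution preserves polynomial relations, so this field has finite transcendence degree over $K_{i-1}$. The quotient is then finite-dimensional, and its characteristic variety is contained in $\{0\}$. If $z_i\in K_0$, the quotient is zero.
\end{proof}

\section{Bessel and Legendre functions are not smooth KANs}\label{sec:special}

Liu et al.\ fit fifteen special functions with small KANs, and remark that an exact representation of $J_\nu(s)$ would be surprising~\cite[Section 3.2]{kan}. The next theorem rules out smooth representations for their four Bessel functions and three Legendre functions. It is also a simple first use of Theorem~\ref{thm:char}. Counting alone cannot prove it, since these functions have $\omega(r)=O(r)$, as a KAN does.

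\begin{theorem}\label{thm:bessel}
Let $y(\nu,s)\not\equiv0$ be analytic on a connected open set and solve, for each $\nu$, one of
\[
s^2y''+sy'+(\pm s^2-\nu^2)y=0,\qquad
\big((1-s^2)y'\big)'+\Big(\nu(\nu+1)-\frac{m^2}{1-s^2}\Big)y=0,
\]
where $m$ is a fixed integer and $'=\partial_s$. Then on no nonempty open set does $y$ agree with a unary network, even one with free nodes.
\end{theorem}

\begin{proof}
In the given open set choose $w_1=(\nu_1,s_1)$ with $\nu_1$ irrational, $s_1$ nonsingular and $y(w_1)\ne0$. Put $\eta=\nu-\nu_1$ and $K_0=\C((\eta))(s)$. With $p=s$ or $p=1-s^2$, the vector $(y,py')$ solves a $2\times2$ system with zero trace.

At $\nu=\nu_1$ the differential Galois group is $SL_2(\C)$. For Bessel's equation this holds whenever $\nu_1\notin\frac12+\mathbb Z$~\cite{kolchin}. For Legendre's equation the exponent differences are $m,m,2\nu_1+1$. By~\cite{kimura}, a smaller group would require a signed sum of them to be an odd integer, or two of them to lie in $\frac12+\mathbb Z$, or all three to be rational. None of these holds. In both cases a loop, around $0$ or $\infty$ respectively, has monodromy with eigenvalues $e^{\pm2\pi i\nu}$.

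Fix $r\ge1$ and expand the system over $R=\C[\eta]/(\eta^{r+1})$. Choose a fundamental matrix $F$ of determinant one with first column $(y,py')$. Its coefficients generate a Picard--Vessiot extension of $\C(s)$. The Galois group $H$ is an algebraic subgroup of $SL_2(R)$ that contains the monodromy, and $\dim H$ is the transcendence degree of the extension~\cite{vdps}. Let
\[
\mathfrak h_j=\{A\in\mathfrak{sl}_2(\C):\ \operatorname{Lie}H\text{ contains an element }\eta^jA+O(\eta^{j+1})\}.
\]
Reduction modulo $\eta$ maps $H$ onto $SL_2(\C)$, so $\mathfrak h_0=\mathfrak{sl}_2$. The unipotent part of the monodromy above has logarithm conjugate to $2\pi i\eta\operatorname{diag}(1,-1)$, so $\mathfrak h_1\ne0$. Since $[\mathfrak h_i,\mathfrak h_j]\subset\mathfrak h_{i+j}$ and $\mathfrak{sl}_2$ is simple, $\mathfrak h_j=\mathfrak{sl}_2$ for all $j\le r$.

Thus $F$ is a generic point of $SL_2(R)$ over $\C(s)$. In particular the functions $\partial_\nu^jy(\nu_1,s)$, $0\le j\le r$, are algebraically independent over $\C(s)$. The series $\partial_\nu^jy$ are then algebraically independent over $K_0$. Indeed, a relation could be scaled to have coefficients in $\C[[\eta]][s]$, not all divisible by $\eta$, and then restricted to $\eta=0$.

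By (C1), $\dim\Ch(y)\ge1$. By (C2) applied to $(y,py')$ and $\partial_s$, we get $\Ch(y)=\spn(d\nu)$. If $y$ were a unary network, Theorem~\ref{thm:char} would give a node with $z_i\notin K_0$ and $\spn(du_i)=\spn(d\nu)$. But then $u_i$ and $z_i$ are series in $\eta$ alone, so $z_i\in K_0$. This is a contradiction.
\end{proof}

\section{The $n$-body problem has arity $6n-10$}\label{sec:nbody}

Throughout this section $n\ge3$ and
\[
\tau=6n-11 .
\]
We first construct the network in Theorem~\ref{thm:main}(b). We then compute the monodromy (Section~\ref{sec:mono}), show that it is large (Section~\ref{sec:large}), convert this into a count of derivatives (Section~\ref{sec:count}), and finish the lower bound (Section~\ref{sec:finish}).

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The center of mass moves uniformly, and a unary network can remove and restore it. On the remaining $(6n-6)$-dimensional space, the group $SO(3)\times\R_+$ acts by $(q,v)\mapsto(\lambda Rq,\lambda^{-1/2}Rv)$. It maps solutions to solutions, with time rescaled by $\lambda^{3/2}$.

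Call a state good if its relative positions and velocities are not all parallel, and the vector field \eqref{eq:newton} is not tangent to the group orbit. Good states form an open set that is invariant under the flow. This set is dense, since tangency forces all ratios of mutual distances to be stationary.

Near a good state, let $\lambda=r_{12}$, and obtain a frame $R$ by Gram--Schmidt from two independent relative vectors. The normalized states $(\lambda^{-1}R^{-1}q,\lambda^{1/2}R^{-1}v)$ form an analytic manifold of dimension $6n-10$. Some $6n-10$ of their coordinates form a chart $\zeta$. A unary network computes $(R,\lambda,\zeta)$ from the state, and a $(6n-10)$-ary network inverts this map. By symmetry the equations take the form
\[
\dot\zeta=\lambda^{-3/2}F(\zeta),\qquad \dot\lambda/\lambda=\lambda^{-3/2}b(\zeta),\qquad \dot R=\lambda^{-3/2}RA(\zeta),\qquad F\ne0 .
\]
Choose $6n-11$ independent local first integrals $J$ of $F$, and local analytic solutions of
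\[
F\cdot\nabla B=b,\qquad F\cdot\nabla W=WA\quad(W\in SO(3)),\qquad F\cdot\nabla\theta=e^{3B/2}.
\]
Then $\Theta=(J,\theta)$ is a local analytic diffeomorphism. The quantities $J$, $\lambda_0=\lambda e^{-B}$ and $R_0=RW^{-1}$ are conserved, and $\dot\theta=\lambda_0^{-3/2}$. For small $t$ we therefore have
\[
\zeta(t)=\Theta^{-1}\big(J(\zeta),\,\theta(\zeta)+t\lambda_0^{-3/2}\big),\qquad
\lambda(t)=\lambda_0e^{B(\zeta(t))},\qquad R(t)=R_0W(\zeta(t)).
\]
This is a $(6n-10)$-ary network. For general $t$, cover the compact arc of the trajectory by such neighborhoods, and compose $L$ steps of duration $t/L$ with $L$ large.
\end{proof}

\subsection{Monodromy of nearly free motion}\label{sec:mono}

From now on $G$ is a variable. Write $\sigma=(q,v)$ and $x=(\sigma,G)$. Let $X$ be the vector field \eqref{eq:newton} together with $\dot G=0$, and let $\Phi(t,x)$ be its flow. The real domain of $\Phi$ is connected. We use the Poisson bracket
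\[
\{F,H\}=\sum_i\frac1{m_i}\big(\partial_{q_i}F\cdot\partial_{v_i}H-\partial_{v_i}F\cdot\partial_{q_i}H\big).
\]
Fix a real state $\sigma_0$ with the following four properties, each of which is generic:
\begin{enumerate}[(G1)]
\item $\det(v_{ij},v_{ik},q_{ij})\ne0$ for all distinct $i,j,k$;
\item no coordinate of any $v_{ij}$ vanishes;
\item the complex zeros of the quadratics $(q_b+tv_b)\cdot(q_b+tv_b)$ are all distinct;
\item the differentials of the functions $|v_b|$ have rank $3n-6$.
\end{enumerate}
Put $x_0=(\sigma_0,0)$. Its trajectory is the free motion $q+tv$.

{\bf Loops in complex time.} The germ of $\Phi(t,\cdot)$ at $x_0$ continues analytically along every path from $t=0$ that avoids the zeros in (G3). Call a loop $\gamma$ \emph{admissible} if every $r_b$ returns to its initial branch. Continuation along an admissible loop gives a germ $M_\gamma$ at $x_0$. It preserves $G$ and is the identity on $G=0$. These germs form a group. The pullback $M_\gamma^*$ is $1+O(G)$, so it has a logarithm as a formal series in $G$.

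Let $\mathfrak L$ be the complex Lie algebra generated by these logarithms. For $\ell\ge1$, let $\g_\ell$ be the space of analytic germs $H$ at $\sigma_0$ such that $\mathfrak L$ contains an operator $G^\ell\{\cdot,H\}+O(G^{\ell+1})$. Then
\[
\{\g_\ell,\g_{\ell'}\}\subset\g_{\ell+\ell'} .
\]
Write $\g_{\le\ell}=\g_1+\dots+\g_\ell$.

{\bf Impact parameters.} For each pair $b$, choose an orthonormal basis $e_1,e_2$ of $v_b^\perp$ that depends analytically on $v_b$, and put $e_b^\pm=e_1\pm ie_2$. Define
\[
\beta_b^\pm=e_b^\pm\cdot q_b,\qquad h_b=\frac{\mu_b}{|v_b|},\qquad \chi_b=h_b\log(\beta_b^+\beta_b^-),\qquad D_b=\{\cdot,h_b\}.
\]
The product $\beta_b^+\beta_b^-$ is the squared impact parameter of the pair. It is nonzero by (G1). Each $D_b$ kills every function of $v$ alone.

\begin{lemma}\label{lem:gens}
For all pairs $a\ne b$ we have $h_a\in\g_1$ and $D_a\chi_b+D_b\chi_a\in\g_2$.
\end{lemma}

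\begin{proof}
In the moving coordinates $(q-tv,v)$, the motion has Hamiltonian $GH(t)$, where $H(t)(q,v)=-U(q+tv)$. The pullback operator $P(t)$ of this motion is a formal series in $G$ whose coefficients are differential operators in $\sigma$. It satisfies
\[
P'=GPL,\qquad P(0)=1,\qquad L(t)=\{\cdot,H(t)\}.
\]
Its value after an admissible loop $\gamma$ is $M_\gamma^*$.

By (G3), for each choice of signs $\epsilon=(\epsilon_b)$ there is a path from $0$ to large $t$ along which $r_b\sim\epsilon_b|v_b|t$ for all $b$. On this sheet $H(t)$ is a convergent series in $1/t$:
\[
H(t)=c_\epsilon/t+O(t^{-2}),\qquad c_\epsilon=-\sum_a\epsilon_ah_a .
\]
Let $\gamma_\epsilon$ follow this path, go once around a large circle, and return along the path. This loop is admissible.

Put $A=\{\cdot,c_\epsilon\}$. The recursion $Z_0=1$, $Z_{j+1}'=Z_jL-AZ_j/t$ has single-valued solutions $Z_{j+1}=O(1/t)$, because each right side is $O(t^{-2})$. Hence
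\[
P(t)=P_\infty\,t^{GA}\sum_{j\ge0}G^jZ_j(t)
\]
with $P_\infty$ independent of $t$. Comparing terms of first order in $G$ gives
\[
P_\infty=1+G\{\cdot,T_\epsilon\}+O(G^2),\qquad T_\epsilon=\lim_{t\to\infty}\Big(\int_0^tH-c_\epsilon\log t\Big).
\]
It follows that $M_{\gamma_\epsilon}^*=P_\infty e^{2\pi iGA}P_\infty^{-1}$. By the Jacobi identity,
\begin{equation}\label{eq:logM}
\frac1{2\pi i}\log M_{\gamma_\epsilon}^*=G\{\cdot,c_\epsilon\}+G^2\{\cdot,\{c_\epsilon,T_\epsilon\}\}+O(G^3).
\end{equation}

To compute $T_\epsilon$, put $p_b=(q_b+tv_b)\cdot v_b/|v_b|$, so that $r_b^2=p_b^2+\beta_b^+\beta_b^-$. An antiderivative of $\mu_b/r_b$ is $h_b\log(p_b+r_b)$. As $t\to\infty$,
\[
p_b+r_b\sim2|v_b|t\quad(\epsilon_b=1),\qquad
p_b+r_b\sim-\frac{\beta_b^+\beta_b^-}{2|v_b|t}\quad(\epsilon_b=-1).
\]
Therefore $T_\epsilon=T+\frac12\sum_b\epsilon_b\chi_b+(\text{a function of }v)$, where $T$ does not depend on $\epsilon$. The branches of the logarithms affect only the function of $v$. Consequently
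\[
\{c_\epsilon,T_\epsilon\}=\sum_a\epsilon_aD_aT+\frac12\sum_{a,b}\epsilon_a\epsilon_bD_a\chi_b .
\]
Averaging \eqref{eq:logM} over all $\epsilon$ with weight $\epsilon_a$ gives the first claim. Averaging with weight $\epsilon_a\epsilon_b$ cancels the term of order $G$ and gives the second.
\end{proof}

\subsection{The monodromy is large}\label{sec:large}

For pairs $b,c$ put $y_{b,c}^\pm=D_c\beta_b^\pm/\beta_b^\pm$. This vanishes if $c=b$ or if $c$ is disjoint from $b$. If $b=\{i,j\}$, $k\notin b$ and $e=e_b^\pm$, then
\begin{equation}\label{eq:y}
y^\pm_{b,\{i,k\}}=-\frac{\mu_{ik}}{m_i|v_{ik}|^3}\,\frac{e\cdot v_{ik}}{e\cdot q_{ij}},\qquad
y^\pm_{b,\{j,k\}}=\frac{\mu_{jk}}{m_j|v_{jk}|^3}\,\frac{e\cdot v_{jk}}{e\cdot q_{ij}} .
\end{equation}
By (G1) these numbers are not real at $\sigma_0$. In particular they are nonzero, and the two signs give different values.

Let $E_b^\pm$ be the complex span of the differentials $dy_{b,c}^\pm$ at $\sigma_0$, as $c$ varies, and let $E$ be the sum of all these spaces. Since $e\cdot v_{ik}=e\cdot v_{jk}$, the ratio of the two functions in \eqref{eq:y} shows that
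\begin{equation}\label{eq:shape}
d\log\big(|v_{ik}|/|v_{jk}|\big)\in E_{\{i,j\}}^\pm .
\end{equation}

We identify covectors with linear functions of $\sigma-\sigma_0$. Call a space $E'$ of covectors \emph{rich} if there is a constant $C$ with the following property. For every $\ell\ge1$ and every $P\in\Sym^\ell E'$, some element of $\g_{\le C\ell}$ equals $P+O(|\sigma-\sigma_0|^{\ell+1})$. It suffices to check this for $P=\xi^\ell$ with $\xi$ in a dense subset of $E'$, since such powers span $\Sym^\ell E'$.

\begin{lemma}\label{lem:rich}
The space $E$ is rich, and $\dim E\ge\tau$.
\end{lemma}

\begin{proof}
{\bf Step 1: each $E_b^\pm$ is rich.} Take a pair $a$ that shares exactly one body with $b$. For constants $\lambda_c$ put
\[
D=\sum_c\lambda_cD_c,\qquad Y_b^\pm=D\beta_b^\pm/\beta_b^\pm=\sum_c\lambda_cy_{b,c}^\pm .
\]
Each $D_c\beta_b^\pm$ depends only on $v$, so $D^jy_{b,a}^\pm=(-1)^jj!\,y_{b,a}^\pm(Y_b^\pm)^j$. Also $D_a\chi_b=h_b(y_{b,a}^++y_{b,a}^-)$. Apply powers of $D$ to the element of $\g_2$ in Lemma~\ref{lem:gens}. For every polynomial $Q$ we obtain
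\begin{equation}\label{eq:four}
\sum_\pm\Big(h_b\,y_{b,a}^\pm\,Q(Y_b^\pm)+h_a\,y_{a,b}^\pm\,Q(Y_a^\pm)\Big)\in\g_{\le\deg Q+2}.
\end{equation}
The four coefficients are nonzero at $\sigma_0$. For generic $\lambda$, the four values $Y_b^\pm(\sigma_0),Y_a^\pm(\sigma_0)$ are distinct. Indeed, the two signs differ by the remark after \eqref{eq:y}, and the two pairs differ because $y_{b,b}^\pm=0$ while $y_{a,b}^\pm\ne0$.

Choose $Q$ of degree $4\ell+3$, with a zero of order $\ell$ at $Y_b^+(\sigma_0)$ and zeros of order $\ell+1$ at the other three values. Then \eqref{eq:four} is a nonzero multiple of $(dY_b^+)^\ell$, up to higher order. As $\lambda$ varies, $dY_b^+$ runs over a dense subset of $E_b^+$. The same argument applies to $E_b^-$.

{\bf Step 2: rich spaces can be joined.} Suppose that $E'$ and $E''$ are rich and $\{E',E''\}\ne0$. For a dense set of $(\xi,\xi')\in E'\times E''$ the number $\{\xi,\xi'\}$ is nonzero, and
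\[
\{\xi^{i+1},\xi'^{\,j+1}\}=(i+1)(j+1)\{\xi,\xi'\}\,\xi^i\xi'^{\,j}.
\]
Higher-order terms in the two arguments contribute only terms of order above $i+j$. So every monomial of $(\xi+\xi')^\ell$ is attained in $\g_{\le C(\ell+2)}$. Hence $E'+E''$ is rich.

{\bf Step 3: all the spaces are joined.} Let $i,j,k$ be distinct, $b=\{i,j\}$, and $\rho=\log(|v_{ij}|/|v_{jk}|)$. By \eqref{eq:shape}, $d\rho$ lies in both $E_{\{i,k\}}^+$ and $E_{\{i,k\}}^-$. For $e=e_b^\pm$ we have $e\cdot v_{ij}=0$, so
\begin{equation}\label{eq:link}
\{e\cdot q_{ij},\rho\}=\frac{e\cdot v_{jk}}{m_j|v_{jk}|^2}\ne0 .
\end{equation}
Each function in \eqref{eq:y} is a nonzero function of $v$ divided by $e\cdot q_{ij}$. Therefore $\{E_b^\pm,d\rho\}\ne0$. So the spaces of any two pairs with one common body have nonzero bracket, for all choices of signs. For $n\ge3$ this relation connects all the spaces, and Step 2 shows that $E$ is rich.

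{\bf Step 4: the dimension.} Let $(\dot q,\dot v)$ be a complex tangent vector annihilated by $E$. By \eqref{eq:shape}, all the numbers $d\log|v_b|(\dot v)$ are equal. By (G4), this confines $\dot v$ to a space of dimension at most $7$.

If $\dot v=0$, then \eqref{eq:y} gives $e_b^\pm\cdot\dot q_b=0$, so $\dot q_b=c_bv_b$ for some scalars $c_b$. The velocity triangles are nondegenerate by (G1), so the three scalars of each triangle agree. Thus $\dot q_i=cv_i+\text{const}$, which is a space of dimension $4$. The annihilator of $E$ therefore has dimension at most $11$.
\end{proof}

Write $j^r$ for the Taylor polynomial of order $r$ at $x_0$.

\begin{lemma}\label{lem:orbit}
Let $g$ be an analytic germ at $x_0$, and let $g_0=g|_{G=0}$. Suppose that $\{dg_0,E\}\ne0$ at $\sigma_0$. Then there is $c>0$ such that, for all large $r$, the set $\{j^r(g\circ M_\gamma):\gamma\text{ admissible}\}$ has Zariski closure of dimension at least $cr^\tau$.
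\end{lemma}

\begin{proof}
The $M_\gamma^*$ act on $r$-jets as a group of unipotent matrices. Its Zariski closure is an algebraic group. It contains $\exp(s\log M_\gamma^*)$ for all $s\in\C$, since this matrix is polynomial in $s$ and belongs to the group for integer $s$. So its Lie algebra contains the image of $\mathfrak L$, and the dimension in question is at least $\dim j^r(\mathfrak Lg)$.

Let $C$ be an integer richness constant for $E$, and put $p=\lfloor r/(C+1)\rfloor$. Filtering $j^r(\mathfrak Lg)$ by the order of vanishing in $G$ gives
\[
\dim j^r(\mathfrak Lg)\ \ge\ \sum_{\ell\le Cp}\dim j^{r-\ell}\{g_0,\g_\ell\}\ \ge\ \dim j^p\{g_0,\g_{\le Cp}\}.
\]
The map $P\mapsto\{dg_0,P\}$ is a nonzero derivation of $\Sym E$ with constant coefficients. It therefore maps $\Sym^\ell E$ onto $\Sym^{\ell-1}E$. By richness, every homogeneous element of $\Sym E$ of degree less than $p$ is the leading term of an element of $\{g_0,\g_{\le Cp}\}$. The last dimension is thus at least $\binom{p-1+\tau}{\tau}\ge p^\tau/\tau!$.
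\end{proof}

\subsection{From monodromy to independent derivatives}\label{sec:count}

Let $\cF$ be the span of the following twelve vector fields on $x$-space: the field $X$, the three translations $\sum_i\partial_{q_i}$, the three boosts $\sum_i\partial_{v_i}$, the three rotations, and the two scalings
\[
S_1=q\cdot\partial_q+G\partial_G,\qquad S_2=v\cdot\partial_v+2G\partial_G .
\]
They form a Lie algebra, and they are independent at $x_0$. Indeed, by (G1) the boosts, the rotations and $S_2$ have independent $v$-components there, while the other five fields have zero $v$-components and independent $q$-components. So $\cF$ defines a foliation near $x_0$ of codimension $6n+1-12=\tau$. An \emph{invariant integral} is a function or formal series killed by all twelve fields.

Split the coordinates as $x=(x',x'')$, with $x'\in\R^\tau$, so that the determinant $\Delta$ of the $x''$-components of the twelve fields is nonzero at $x_0$. Where $\Delta\ne0$, invariant integrals are the solutions of an involutive system $\partial_{x''}g=A(x)\partial_{x'}g$. By Frobenius' theorem, they are determined by their restrictions to a slice $x''=\text{const}$, and these restrictions are arbitrary.

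For a point $p$ with $\Delta(p)\ne0$, let $I_p$ be the $\tau$-tuple of invariant integrals at $p$ that equals $x'-p'$ on the slice through $p$. Its Taylor coefficients are polynomials in $p$, the $1/r_b(p)$, and $1/\Delta(p)$.

Now let $w=(t,x)$, and let $w_1=(t_1,x_1)$ be any point of the domain of $\Phi$ with $\Delta(x_1)\ne0$. Let $K_0$ consist of the elements of $\K$ that are algebraic over $\C(w)$. Transcendence degrees over $K_0$ and over $\C$ differ by at most $6n+2$, so we may count over $\C$.

\begin{lemma}\label{lem:growth}
There is $c>0$ such that the following hold for all large $r$.
\begin{enumerate}[(i)]
\item If $f$ is a position or velocity coordinate of $\Phi$, then $\omega_f(r)\ge cr^\tau$.
\item If $u$ is a $\tau$-tuple of formal invariant integrals at $x_1$ whose differentials are independent over $\K$, then $\omega_u(r)\ge cr^\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
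(i) Write $f=g\circ\Phi$, where $g$ is a coordinate function. A polynomial relation among the derivatives $\partial_x^\alpha f$, $|\alpha|\le r$, that holds at $w_1$ holds on the whole connected domain. It therefore holds at $x=x_0$ for small $t$, and it persists under continuation in $t$. So it is satisfied by every $j^r(g\circ M_\gamma)$. The transcendence degree of these derivatives is thus at least the dimension in Lemma~\ref{lem:orbit}.

It remains to check that $\{dg,E\}\ne0$. If $g$ is a coordinate of $q_i$, its bracket with $\log(|v_{ij}|/|v_{jk}|)$ is the corresponding coordinate of $v_{ij}/(m_i|v_{ij}|^2)$. If $g$ is a coordinate of $v_i$, its bracket with a function in \eqref{eq:y} is a nonzero multiple of the corresponding coordinate of $e_b^\pm$. Both are nonzero by (G2).

(ii) Consider the series in an increment $\eta$ given by
\[
\Psi(t,x;\eta)=I_{\Phi(t,x)}\big(\Phi(t,x+\eta)\big).
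\]
Its coefficients are meromorphic functions on the domain of $\Phi$. Let $d(r)$ be the transcendence degree over $\C$ of the coefficients of order at most $r$. We bound $d(r)$ from both sides.

Set $x=x_0$ and continue in $t$ along an admissible loop. Then $\Psi$ becomes $I_{x_0}\circ M_\gamma$. As in (i), $d(r)$ is at least the dimension of the Zariski closure of the jets $j^r(I_{x_0}\circ M_\gamma)$.

Let $g$ be the invariant integral at $x_0$ that equals $\rho=\log(|v_{12}|/|v_{23}|)$ on the slice. It is a function of $I_{x_0}$, so $j^r(g\circ M_\gamma)$ is a fixed polynomial function of $j^r(I_{x_0}\circ M_\gamma)$. All twelve fields are tangent to $G=0$ and kill $\rho$ there, so $g|_{G=0}=\rho$. By Step 3 of Lemma~\ref{lem:rich}, $\{d\rho,E\}\ne0$. Lemma~\ref{lem:orbit} now gives $d(r)\ge cr^\tau$.

For the other bound, work with formal series at $(0,x_1)$. Put $u_p(\eta')=u(p'+\eta',p'')$. An invariant integral is determined by its values on a slice, so $u=u_p\circ I_p$ as series at $p$. Also $u\circ\Phi=u$, since $Xu=0$. Hence
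\[
u(x+\eta)=u_{\Phi(t,x)}\big(\Psi(t,x;\eta)\big).
\]
The series $\det(\partial u/\partial x')$ is nonzero, because the differentials of $u$ are independent and $\partial_{x''}u=A\,\partial_{x'}u$. It stays nonzero after the substitution $x\mapsto\Phi(t,x)$, as one sees at $t=0$. We can therefore invert $u_{\Phi(t,x)}$ over the fraction field.

The coefficients of $\Psi$ up to order $r$ are then rational functions of the two families $\partial^\alpha u$ and $(\partial^\alpha u)\circ\Phi$, $|\alpha|\le r$. Each family has transcendence degree at most $\omega_u(r)+O(1)$. Thus $d(r)\le2\omega_u(r)+O(1)$, which proves (ii).
\end{proof}

\subsection{The lower bound}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that $f$ agrees on an open set with a $\tau$-ary network with free nodes. For $G>0$, the flow is obtained from the flow at $G=1$ by rescaling time and velocities by $\sqrt G$. A unary network can do this. So $f$, now regarded as a function of $(t,x)$, also agrees with such a network on an open set. Choose $w_1$ in that set with $\Delta(x_1)\ne0$, and pass to the formal network at $w_1$.

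Let $\Lambda\subset\overline\K^{6n+2}$ be the space of covectors that annihilate $\partial_t$ and $\cF$. It has dimension $\tau$. The symmetries of the flow give
\[
\partial_t\Phi=X\Phi=X(\Phi),\qquad S_1\Phi=S_1(\Phi)-tX(\Phi),\qquad S_2\Phi=S_2(\Phi)+tX(\Phi).
\]
Here $V\Phi$ is the derivative of $\Phi$ along $V$, and $V(\Phi)$ is the value of $V$ at $\Phi$. For translations and rotations $V\Phi=V(\Phi)$. For boosts one adds $t$ times the corresponding translation. Every right side is algebraic over $K_0(\Phi)$, so (C2) gives $\Ch(f)\subset\Ch(\Phi)\subset\Lambda$. By Lemma~\ref{lem:growth}(i) and (C1), $\Ch(f)=\Lambda$.

A linear space contained in a finite union of linear spaces lies in one of them. Each node that is not free has at most $\tau$ inputs. By Theorem~\ref{thm:char}, some such node therefore satisfies
\[
\spn(du_j)=\Lambda .
\]
Take the first one. Its inputs $u_j$ do not depend on $t$, and they are $\tau$ invariant integrals with independent differentials. By (C2), $\Ch(u_j)\subset\Lambda$. By Lemma~\ref{lem:growth}(ii) and (C1), $\Ch(u_j)=\Lambda$.

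But $u_j$ consists of linear combinations of $w,z_1,\dots,z_{j-1}$. Applying Theorem~\ref{thm:char} to $u_j$, we find a node $i<j$ that is not free and has $\spn(du_i)=\Lambda$. This contradicts the choice of $j$.
\end{proof}

For networks of bounded size, finitely many derivatives already give an obstruction.

\begin{corollary}\label{cor:finite}
Let $f$ be as in Theorem~\ref{thm:main}, and fix a nonempty open subset $O$ of its domain. For every $m$ there is $r$ such that $f$ does not agree on $O$ with any $(6n-11)$-ary network that has at most $m$ nodes, all of class $C^r$.

In particular, for every KAN shape there is $r$ with the following property. For each $B$, the KANs of that shape whose activations have $C^{r+1}(\R)$ norm at most $B$ stay at a positive uniform distance from $f$ on $O$.
\end{corollary}

\begin{proof}
Choose the base point in $O$ as in the proof above. Matching the Taylor series of $f$ is a countable system of polynomial equations in the linear weights and the Taylor coefficients of the nodes. We have shown that it has no complex solution. Since $\C$ is uncountable, the Nullstellensatz holds in countably many variables~\cite{lang}, so a finite subsystem has no solution. That subsystem involves derivatives only up to some order $r$.

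For the second claim, suppose that the distance were zero. By the Arzel\`a--Ascoli theorem, a subsequence of the approximating activations would converge in $C^r$ on compact sets. The limit would be an exact $C^r$ representation of the same shape.
\end{proof}

\section{Related works}\label{sec:related}

{\bf Superpositions.} With continuous nodes, one variable always suffices~\cite{kolmogorov}. For the smooth theory see Vitushkin's survey~\cite{vitushkin}. The idea of counting independent derivatives is due to Hilbert and Ostrowski~\cite{hilbert,ostrowski}. Ostrowski's example $\sum_kx^k/k^s$ satisfies no algebraic partial differential equation at all. Stepanova~\cite{stepanova} constructed differentially algebraic functions of two variables that are not analytic superpositions of univariate functions and addition. Theorem~\ref{thm:char} refines the count by means of Johnson's differential modules~\cite{johnson}. This is what allows the borderline cases in Theorems~\ref{thm:main} and~\ref{thm:bessel} to be decided.

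{\bf Non-integrability.} Bruns~\cite{bruns} excluded new algebraic first integrals of the three-body problem, and Poincar\'e~\cite{poincare} excluded new uniform ones in a perturbative setting. Later work treats meromorphic integrability~\cite{tsygvintsev,mpc}. Sundman's convergent series~\cite{sundman} is infinite, and so is consistent with our theorem. We borrow several ideas from this subject. Expansion around free motion underlies Bruns's proof. Monodromy in complex time is Ziglin's method~\cite{ziglin}, extended to higher jets by Morales-Ruiz, Ramis and Sim\'o~\cite{mrs}. The logarithmic term at infinity behind Lemma~\ref{lem:gens} is familiar from Chazy and Dollard~\cite{chazy,dollard}.

{\bf Differential Galois theory.} The algebraic relations among the jets of a flow are the subject of Malgrange's groupoid~\cite{malgrange}. Casale~\cite{casale} related it to variational equations, and Casale and Weil~\cite{cw} used lower bounds on its dimension to prove irreducibility of second-order equations. Lemma~\ref{lem:growth} follows the same principle. Characteristic covectors are a classical tool for infinite Lie algebras~\cite{gqs}, and Step 2 of Lemma~\ref{lem:rich} is in that tradition. We know of no earlier determination of the growth degree $6n-11$, or of the arity, for the $n$-body problem. The algebraic independence used in Section~\ref{sec:special} is of a kind known from parameterized Galois theory~\cite{cs,dreyfus}. The new point there is its consequence for superpositions.

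{\bf Compositional learning.} Rates governed by the number of inputs of the constituent functions appear in~\cite{poggio,sh,michaud,kan}. Efficient computability yields sparse networks at each finite precision~\cite{computable}. Our results separate these two notions of compositionality in a basic physical example.

\section{Discussion}\label{sec:discussion}

{\bf Mathematical aspects:} Our networks have no feedback. Suppose instead that the inputs $u_j$ may involve all nodes, and that the nodes are determined by the implicit function theorem. The output of such a $k$-ary system still has $\omega(r)=O(r^k)$, so Lemma~\ref{lem:growth}(i) gives $k\ge6n-11$. We do not know whether feedback can save the last variable. Theorem~\ref{thm:char} does not depend on the force law, whereas Lemma~\ref{lem:gens} uses the $1/r$ potential. Other interactions need a different source of monodromy.

{\bf Algorithmic aspects:} The results do not bound the cost of approximation by growing networks. An explicit Runge--Kutta scheme for \eqref{eq:newton} is a unary network, and it converges as its depth increases. What fails is the possibility that one fixed graph of small smooth pieces is exactly right, so that only the pieces remain to be refined. The order $r$ in Corollary~\ref{cor:finite} is not explicit, and we make no claim about a prescribed low order such as that of cubic splines.

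{\bf Final takeaway: Is physics compositionally sparse?} For exact smooth representations, the answer depends on what is being learned. Newton's accelerations need only functions of one variable. For $n\ge3$, the motion they generate needs functions of $6n-10$ variables, over any time interval and on any open set of initial states.

\end{document}
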